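# Sample Complexity of Polynomial Chaos Causal Graphs: Basis Size Versus In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edge weights of a linear causal model are polynomial chaos expansions in measured operating parameters, the known guarantee for recovering the graph is linear in the number $P$ of basis functions. Deciding whether a function vanishes is usually much cheaper than estimating it, so one might expect $\sqrt P$ samples to suffice. We show that they do not, and we determine when the factor $P$ can be removed.

We consider $d$ uniformly distributed parameters and unit-variance noise with bounded fourth moments and a small Gaussian component. Let $s\ge 8$ bound the in-degree, and let $L$ bound the conditioning and the inverse edge strength, with $L\ge(100ds)^{6d}$. Then the minimax sample size is $\min\{P,L^{\Theta(s)}\}$, up to a fixed power of $L$ and a logarithm of the number of variables.

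The lower bound encodes one edge as a parity of hidden signs and holds when the causal order is known. It implies that no guarantee with a fixed polynomial dependence on conditioning and edge strength can have an exponent of $P$ below one. The $L^{O(s)}$ upper bound is attained without reading the operating parameters.

## 1 INTRODUCTION

The strength of a causal effect in a physical system often changes with the operating point. Cao (2026) models this with a linear structural equation model (SEM) on $n$ variables whose weights are expanded in $P$ orthogonal polynomials of a parameter vector $\boldsymbol\xi$. Theorem 2 of that paper states that

$$m\ \ge\ C\,\frac{\sigma_\epsilon^2}{\gamma\kappa^2}\,sP\,\log\frac{2n^2P}{\delta}\tag{1}$$

samples recover the edge set with probability $1-\delta$. Here $s$ is the maximum in-degree, $\sigma_\epsilon^2$ is the noise level, $\kappa$ is the weakest edge strength, and $\gamma$ bounds the eigenvalues of the feature Gram matrices from below. No lower bound is given. Since $P$ grows rapidly with the polynomial order, it matters whether this factor belongs to the problem or only to the method. Three lines of earlier work bear on this question.

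The first concerns constant weights. Gaussian SEMs with equal noise variances are identifiable (Peters & Bühlmann, 2014) and can be learned one node at a time (Chen et al., 2019). Gao et al. (2022) established the rate $s\log(n/s)$ under bounded conditioning, and Daskalakis et al. (2025) replaced the condition number by a smaller quantity. These bounds are polynomial in the in-degree, the conditioning and the inverse edge strength. Zhou et al. (2022) study identifiability when the weights depend on a covariate.

The second concerns testing with fewer samples than parameters. Detecting a signal in $P$ coefficients under an isotropic design takes order $\sqrt P$ samples (Dicker, 2014). The closest lower bound to ours is that of Kong & Valiant (2018). They show that estimating the noise variance of a regression with unknown design covariance takes a number of samples whose exponent in the dimension approaches one as the accuracy increases. Their designs are full-dimensional Gaussians. Chaos features are functions of only $s+d$ variables, and Theorem 2(a) below shows that the Gaussian-design bound cannot carry over to them.

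The third concerns random coefficient regression. Observations with nearly vanishing or nearly singular regressors are known to reveal the parts of such a model that the random slopes do not affect (Beran & Hall, 1992; Graham & Powell, 2012). We use this idea for an upper bound.

Our contributions are the following. They hold under the assumptions of Section 3.1, in which $L$ bounds both the conditioning and the inverse edge strength.

1. **A Lower Bound from Hidden Parities:** If $s\ge8$ and $L\ge(100ds)^{6d}$, deciding a single edge takes more than $L^{-2}\min\{P,L^{s/28}\}$ samples, even when the causal order is known. As a consequence, the exponent of $P$ in (1) cannot be lowered at a fixed polynomial cost in $1/\gamma$ and $1/\kappa$.

2. **A Guarantee Free of the Basis:** For unit-variance noise with a Gaussian component, $L^{O(s)}\log n$ samples suffice for every $P$. The Gaussian component cannot simply be dropped.

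3. **The Location of the Transition:** When the first result applies and $L$ and $\log n$ are $P^{o(1)}$, the minimax sample size passes from $P^{o(1)}$ to $P^{1+o(1)}$ at in-degree of order $\log P/\log L$.

Section 2 describes the construction and the estimators. Section 3 states the results, and Section 4 concludes.

## 2 METHODOLOGY

### 2.1 PROBLEM FORMULATION

Let $\boldsymbol\xi$ be uniform on $[-1,1]^d$, which is the case of Legendre chaos. We observe $m$ independent copies of $(\mathbf X,\boldsymbol\xi)$, where

$$X_i=\sum_{j\in\mathbf{PA}_i}b_{ij}(\boldsymbol\xi)X_j+\epsilon_i,\qquad i=1,\dots,n.\tag{2}$$

In matrix form, $\mathbf X=\mathbf B(\boldsymbol\xi)\mathbf X+\boldsymbol\epsilon$. The parent sets define a directed acyclic graph (DAG) $\mathcal G$, which we wish to recover. The weights are polynomials of total degree at most $N\ge1$. They therefore lie in the span of $P=\binom{N+d}{d}$ orthonormal polynomials $\Psi_\alpha$.

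### 2.2 AN EDGE ENCODED BY A PARITY

Fix an even integer $r\ge2$ and a number $\tau>1$. The basic model has $3r$ source nodes $\mathbf U$, followed by nodes $\mathbf V=(V_0,\dots,V_r)$. All noises are standard Gaussian. Given an amplitude $t\in[0,1]$, signs $c\in\{\pm1\}^r$ and a matrix $\mathbf M\in\mathbb R^{(r+1)\times3r}$, set

$$\mathbf V=\mathbf T\boldsymbol\epsilon_V+\tau t\,\mathbf M\mathbf U,\qquad \mathbf T=\mathbf I-t\sum_{j=1}^r c_j\,e_je_{j-1}^\top+t^r e_re_0^\top,\tag{3}$$

where $e_0,\dots,e_r$ are the coordinate vectors. The matrix $\mathbf T^{-1}$ is unit lower triangular. Its $(j,i)$ entry for $j>i$ is $t^{j-i}c_{i+1}\cdots c_j$, except that the $(r,0)$ entry is $t^r(c_1\cdots c_r-1)$. Hence (3) is an SEM with weight matrix

$$\mathbf F(t;c,\mathbf M)=\begin{pmatrix}\mathbf 0&\mathbf 0\\ \tau t\,\mathbf T^{-1}\mathbf M&\mathbf I-\mathbf T^{-1}\end{pmatrix}.\tag{4}$$

The entries of $\mathbf F$ are polynomials in $t$ of degree at most $r+1$. The weight of $V_0\to V_r$ is

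$$t^r\,(1-c_1c_2\cdots c_r).$$

This edge is therefore present exactly when the product of the signs is $-1$.

Each sign enters only one coordinate of (3). When $\mathbf M$ is random and few observations share it, the term $\tau t\,\mathbf M\mathbf U$ acts like measurement noise, although every variable is observed. It hides each sign partially, and the amounts that remain visible multiply. We place an independent copy of this model in each of many small cells of the parameter cube.

### 2.3 TWO TESTS FOR PARENT SETS

Both estimators test, for a node $i$ and a set $S$, whether $\mathbf{PA}_i\subseteq S$. Algorithm 1 in the appendix assembles the answers into a graph.

**Test at the origin.** If all parents of $X_i$ are zero, then $X_i=\epsilon_i$, whatever the weights are. The first test accordingly estimates

$$\Phi(i,S)=\mathbb E\Big[(X_i^2-1)\prod_{j\in S}\frac{\sin(L^3X_j)}{\pi X_j}\Big]\tag{5}$$

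by a median of means. It accepts if the estimate is below $L^{-2s-5}/2$. This test does not use $\boldsymbol\xi$.

**Test by truncated least squares.** The second test computes the infimum of the sample mean of

$$\min\big\{(X_i-\beta(\boldsymbol\xi)^\top\mathbf X_S)^2,\ 4L^{13}\big\}\tag{6}$$

over polynomial maps $\beta$ of degree at most $N$ that satisfy $1+|\beta|^2\le L^2$ on the cube. It accepts if the infimum is below $1+\frac38L^{-4}$.

## 3 THEORETICAL ANALYSIS

All proofs are in the Appendix.

### 3.1 ASSUMPTIONS AND PRELIMINARIES

Throughout, $s\ge1$, $n\ge s+1$ and $L\ge\max\{s,10\}$. Logarithms are natural, $\|\cdot\|$ is the operator norm, and $C$ denotes an absolute constant.

**Assumption 1** (Mechanisms). *The data follow (2). Every node has at most $s$ parents, and every weight is a polynomial of degree at most $N$.*

**Assumption 2** (Noise). *The $\epsilon_i$ are independent of one another and of $\boldsymbol\xi$. They have mean $0$, variance $1$ and fourth moment at most $L$. Each has the form $\zeta_i+\sqrt\varrho\,g_i$, where $\varrho=1/\log L$ and $g_i$ is standard Gaussian and independent of $\zeta_i$.*

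**Assumption 3** (Conditioning and edge strength). *For every $\boldsymbol\xi$, both $\|\mathbf I-\mathbf B(\boldsymbol\xi)\|$ and $\|(\mathbf I-\mathbf B(\boldsymbol\xi))^{-1}\|$ are at most $L$. Every edge satisfies $\|b_{ij}\|_{L^2}\ge1/L$, where the norm is taken under the law of $\boldsymbol\xi$.*

The laws of the $\zeta_i$ are unknown and may be skewed or multimodal. Estimators may depend on $n,s,d,N$ and $L$. Let $m^*$ be the least $m\ge1$ for which some estimator returns $\mathcal G$ with probability at least $3/4$ on every model satisfying Assumptions 1–3.

### 3.2 A LOWER BOUND FOR GRAPH RECOVERY

The key step is that $r$ observations of the basic model reveal almost nothing about the parity, whatever their amplitudes.

**Lemma 1** (Masking). *Let $k\le r$ and $t_1,\dots,t_k\in[0,1]$. Draw $\mathbf M$ with independent $\mathcal N(0,1)$ entries. Independently, draw $c$ uniformly subject to $c_1\cdots c_r=\pm1$. Given $(c,\mathbf M)$, draw independent observations from (3) at amplitudes $t_1,\dots,t_k$. Their unconditional laws $Q_+$ and $Q_-$ satisfy*

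$$\mathrm{TV}(Q_+,Q_-)\le\tau^{-r}.$$

**Theorem 1** (Lower bound). *Let $s\ge8$ and $L\ge(100ds)^{6d}$, and suppose that*

$$1\le m\le L^{-2}\min\{P,\ L^{s/28}\}.\tag{7}$$

*Then every estimator errs with probability at least $1/3$ on some model satisfying Assumptions 1–3. The model can be chosen to have standard Gaussian noise and $\mathbb E\|\mathbf B(\boldsymbol\xi)\|<1$. Its graph is one of two fixed DAGs that share a causal order and differ in one edge.*

For large $P$, the exponent of $L$ in the sample size therefore grows linearly with the in-degree. For constant weights, that exponent is bounded.

Cao (2026) assumes non-Gaussian sub-Gaussian noise, faithfulness for almost every $\boldsymbol\xi$, and $\mathbb E\|\mathbf B(\boldsymbol\xi)\|<1$. These conditions do not remove the difficulty.

**Corollary 1** (The exponent of $P$). *Fix $d$ and $\eta\in(0,1)$, and put $s=\lceil84/\eta\rceil$ and $n=s+1$. For all large $N$ and all $1\le m\le P^{1-\eta}$, every estimator errs with probability above $1/4$ on some model with the following properties:*

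- *It has in-degree at most $s$ and polynomial weights of degree at most $N$.*
- *It satisfies Assumptions 1–3 of Cao (2026) with $\sigma_\epsilon^2\le2$.*
- *Its edge strength $\kappa$ and population Gram bound $\gamma$ are both at least $P^{-\eta}$.*

*Consequently, under these conditions no estimator has a guarantee of the form $C_{s,n,d}\,(\gamma\kappa)^{-a}P^{b}$, where $a\ge0$ and $b<1$ do not depend on $s$ or $n$.*

**Remark (empirical Gram condition).** Assumption 4 of Cao (2026) also asks that the empirical Gram matrices be well conditioned. That requirement forces $m\ge P$ by a rank count, so we omit it when asking whether fewer samples could suffice.

### 3.3 FINITE-SAMPLE GUARANTEES

Both terms of the minimum in (7) have a counterpart among upper bounds.

**Theorem 2** (Upper bounds). *Suppose Assumptions 1–3 hold and $0<\delta\le1/4$. Without knowing the causal order, Algorithm 1 returns $\mathcal G$ with probability at least $1-\delta$ in each of the following cases.*

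*(a) It uses the test at the origin, and $m\ge CL^{10s+16}\log(n/\delta)$. This remains true for arbitrary measurable weights and any law of $\boldsymbol\xi$.*

*(b) It uses truncated least squares, and $m\ge CL^{35}\big(P+\log(n/\delta)\big)$.*

Part (b) is an analogue of (1) for our model class. We have not optimized the powers of $L$. Part (a) needs some condition on the noise beyond its moments, as the next result shows.

**Proposition 1** (Two-point noise). *Remove the Gaussian component from Assumption 2, and take $n=3$ and $s=1$. Fix $d$ and $a>0$. If $L$ is large enough, then $m^*>L^a$ for all large $N$.*

### 3.4 THE TRANSITION

Theorems 1 and 2 together give the following.

**Corollary 2** (Minimax sample size). *If $s\ge8$ and $L\ge(100ds)^{6d}$, then*

$$L^{-2}\min\{P,L^{s/28}\}\ \le\ m^*\ \le\ CL^{35}\min\{P,L^{10s}\}\log n .$$

*Suppose in addition that $P\to\infty$ and that $L$ and $\log n$ are $P^{o(1)}$. Then $m^*=P^{o(1)}$ if and only if $s\log L=o(\log P)$. If $s\log L\ge28\log P$, then $m^*=P^{1+o(1)}$.*

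For example, fix $d$ and take $L=(\log P)^{7d}$. The transition then occurs at in-degree of order $\log P/\log\log P$. Above it, the necessary sample size is at least $P/\mathrm{polylog}(P)$.

## 4 CONCLUSION

In the model class studied here, the price of a large chaos basis is governed by the in-degree. For bounded $s$ and $L$, the sample size does not grow with the basis. Once $L^s$ exceeds a fixed power of $P$, in the range covered by Theorem 1, deciding one edge requires order $P$ samples up to a power of $L$.

Three questions remain open. The constant in the exponent of $L^{\Theta(s)}$ is located only between $1/28$ and $10$. The lower bound does not cover in-degrees or parameter dimensions that are large relative to $L$. The upper bounds assume a known common noise variance.

## A APPENDIX

### A.1 PROOF OF THE MASKING LEMMA (LEMMA 1)

An observation with $t_l=0$ is standard Gaussian and independent of everything else. We discard such observations and assume that $k\ge1$ and all $t_l>0$.

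Let $\mathbf D=\mathrm{diag}(t_1,\dots,t_k)$, and let $\mathsf U\in\mathbb R^{k\times3r}$ hold the observed sources. Let $\mathbf v_j,\mathbf n_j\in\mathbb R^k$ hold the $k$ values of $V_j$ and of its noise. The law of $(\mathsf U,\mathbf n_0,\dots,\mathbf n_r)$ is the same under both hypotheses. By convexity, it suffices to bound the expected total variation distance conditional on these variables.

**Step 1: Factorization.** Condition also on $c$. The rows of $\mathbf M$ are independent, so $\mathbf v_0,\dots,\mathbf v_r$ are independent Gaussian vectors. They have the common covariance $\Gamma=\tau^2\mathbf D\mathsf U\mathsf U^\top\mathbf D$, which is almost surely invertible.

The density $f_0$ of $\mathbf v_0$ does not involve $c$. For $j\ge1$, the mean of $\mathbf v_j$ is $-c_j\mathbf D\mathbf n_{j-1}$ plus a vector that does not involve $c$. Write $f_j^{c_j}$ for its density. After averaging over $c$, the two conditional densities differ by

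$$2^{1-r}\sum_{c\in\{\pm1\}^r}c_1\cdots c_r\,f_0\prod_{j=1}^r f_j^{c_j}=2f_0\prod_{j=1}^r\frac{f_j^+-f_j^-}{2}.$$

The factors depend on separate variables, so the conditional distance equals $\prod_j\mathrm{TV}(f_j^+,f_j^-)$. This identity is the XOR lemma of Sahai & Vadhan (2003).

**Step 2: One factor.** We use the bound $\mathrm{TV}(\mathcal N(a,\Gamma),\mathcal N(-a,\Gamma))\le(a^\top\Gamma^{-1}a)^{1/2}$. With $a=\mathbf D\mathbf n_{j-1}$ the amplitudes cancel:

$$\mathrm{TV}(f_j^+,f_j^-)\le\tau^{-1}W_j^{1/2},\qquad W_j=\mathbf n_{j-1}^\top(\mathsf U\mathsf U^\top)^{-1}\mathbf n_{j-1}.$$

**Step 3: Averaging.** By the distribution of Hotelling's statistic (Anderson, 2003, Section 5.2), each $W_j$ is a ratio $\chi^2_k/\chi^2_{3r-k+1}$ of independent variables. Hölder's inequality and $k\le r$ give

$$\mathbb E\prod_{j=1}^rW_j^{1/2}\le\mathbb EW_1^{r/2}=\prod_{i=0}^{r/2-1}\frac{k+2i}{2r-k+1+2i}\le1.\qquad\square$$

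### A.2 POLYNOMIAL LOCALIZATION

The amplitude $t$ will be a polynomial concentrated on one cell. We use classical kernels of Jackson type.

**Lemma 2.** *Let $r\ge2$, $\lambda\ge400dr$ and $H\ge1$ be integers, and put $\tau=\lambda^d$. Partition $[-1,1]^d$ into $K=H^d$ equal cubic cells, indexed by their centers $z$. There are polynomials $p_z$ such that:*

1. *$0\le p_z\le1$ on the cube, and $p_z\le\tau^{-10r}$ on the cube outside cell $z$;*
2. *$(r+1)\deg p_z\le H\lambda^7$;*
3. *$\sum_z\mathbb Ep_z(\boldsymbol\xi)\le2^d\tau^{-5}$;*
4. *$p_z^r\ge1/2$ on a subset of cell $z$, called its core, and the cores have total probability at least $\tau^{-7}$.*

*Proof.* Let $J=2H\lambda^5+1$. Since $J$ is odd, $w(y)=\sin(J\arcsin y)/(Jy)$ is a polynomial of degree $J-1$. Moreover, $w(\sin\theta)$ is the average of $\cos j\theta$ over the even integers $j$ with $|j|<J$. For $|y|\le1$ it follows that

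$$|w(y)|\le\min\{1,1/(J|y|)\},\qquad w(y)\ge1-2J^2y^2.$$

Define

$$p_z(\boldsymbol\xi)=\prod_{l=1}^dw\big((\xi_l-z_l)/2\big)^{2rd}.$$

Outside cell $z$, some coordinate has $|\xi_l-z_l|\ge1/H$, and for that coordinate $|w|\le2H/J\le\lambda^{-5}$. This proves item 1. For item 2, note that $(r+1)\deg p_z=4d^2r(r+1)H\lambda^5\le H\lambda^7$.

Each factor of $p_z$ has expectation at most $\frac12\int_{\mathbb R}\min\{1,4/(Jx)^2\}\,dx=4/J$. Hence $\sum_z\mathbb Ep_z\le(4H/J)^d\le2^d\tau^{-5}$, which is item 3.

Finally, let the core be $\{|\boldsymbol\xi-z|_\infty\le1/(J\lambda)\}$. There each $w\ge1-1/(2\lambda^2)$, so $p_z^r\ge1-r^2d^2/\lambda^2\ge1/2$. The cores have total probability $(H/(J\lambda))^d\ge(3\lambda^6)^{-d}\ge\tau^{-7}$. $\square$

### A.3 PROOF OF THE LOWER BOUND (THEOREM 1)

We compare two priors that are independent across cells. This scheme is standard in functional estimation under random design (Robins et al., 2009). Aronow & Lopatto (2026) give a recent lower bound in that area which controls several observations at once.

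**Step 1: Parameters.** Set

$$r=2\lfloor s/8\rfloor,\qquad\lambda=\lfloor L^{1/(6d)}\rfloor,\qquad\tau=\lambda^d.$$

Then $\lambda\ge100ds\ge400dr$ and $\tau^6\le L\le\tau^7$. We have $N\ge\lambda^7$, because otherwise $P\le(N+1)^d\le\tau^7<L^2$, contrary to (7).

Apply Lemma 2 with $H=\min\{\lfloor N/\lambda^7\rfloor,\lambda^{2r}\}$. Since $P\le(2N)^d$ and $\lfloor N/\lambda^7\rfloor\ge N/(2\lambda^7)$,

$$\min\{P\tau^{-8},\tau^{2r}\}\le K\le\tau^{2r}.$$

Also $\tau^r\ge L^{s/28-2/7}$ and $10\tau^9\le L^2$. Thus (7) implies

$$m\le\tau^r/10,\qquad m\le K/(10\tau).\tag{8}$$

**Step 2: Priors.** Under prior $\pm$, draw $(c^z,\mathbf M^z)$ independently for each cell as in Lemma 1, with the same parity $\pm1$ in every cell. Define

$$\mathbf B(\boldsymbol\xi)=\sum_z\mathbf F\big(p_z(\boldsymbol\xi);c^z,\mathbf M^z\big).$$

This model uses $4r+1\le n$ nodes. The others are isolated, with standard Gaussian noise. The in-degree is at most $4r\le s$, and the polynomial degree is at most $H\lambda^7\le N$.

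For comparison, let $\mathbf B^\circ(\boldsymbol\xi)$ keep only the summand whose cell contains $\boldsymbol\xi$. We call it the ideal model.

Let $\mathcal G_-$ consist of all edges $U_l\to V_j$ and all edges $V_i\to V_j$ with $i<j$. Let $\mathcal G_+$ be $\mathcal G_-$ without $V_0\to V_r$. Under prior $+$, the weight of that edge vanishes identically in every summand.

**Step 3: Conditioning.** Let $\mathcal E$ be the event that every entry of every $\mathbf M^z$ has modulus at most $\tau$. Since $r\le\tau/400$, it fails with probability at most

$$6r(r+1)Ke^{-\tau^2/2}\le\tau^{2r+2}e^{-\tau^2/2}\le0.01.$$

On $\mathcal E$, the entries of (4) have modulus at most $2(r+1)\tau^2t$. The entries of

$$(\mathbf I-\mathbf F)^{-1}=\begin{pmatrix}\mathbf I&\mathbf 0\\ \tau t\,\mathbf M&\mathbf T\end{pmatrix}$$

have modulus at most $\tau^2$. Therefore $\|\mathbf F\|_{\mathrm F}\le\tau^4t$ and $\|(\mathbf I-\mathbf F)^{-1}\|\le\tau^3$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. By item 1 of Lemma 2,

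$$\|\mathbf B-\mathbf B^\circ\|_{\mathrm F}\le K\tau^{4-10r}\le\tau^{-6r}\tag{9}$$

throughout the cube. It follows that $\|\mathbf I-\mathbf B\|\le\tau^4+2\le L$ and $\|(\mathbf I-\mathbf B)^{-1}\|\le2\tau^3\le L$. Item 3 gives $\mathbb E_{\boldsymbol\xi}\|\mathbf B(\boldsymbol\xi)\|\le(2/\lambda)^d<1$.

**Step 4: Edge strength.** Consider an edge of $\mathcal G_\pm$ between two $V$-nodes. On the cores, its ideal weight has modulus at least $p_z^r\ge1/2$. On $\mathcal E$, its true weight has modulus at least $1/4$ there, by (9). Its norm is therefore at least $\tau^{-7/2}/4\ge1/L$.

Now consider the weight $b$ of $U_l\to V_j$ at a fixed point $\boldsymbol\xi$ in the core of cell $z$. Given the signs, $b(\boldsymbol\xi)$ is a linear form in the Gaussian entries. The coefficient of $M^z_{jl}$ in this form is $\tau p_z(\boldsymbol\xi)\ge1$. So $|b(\boldsymbol\xi)|\le\tau^{-2}$ has probability at most $\tau^{-2}$.

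By Fubini's theorem and Markov's inequality, with probability at least $1-2\tau^{-2}$ we have $|b|>\tau^{-2}$ on at least half of the total measure of the cores. In that case

$$\|b\|_{L^2}\ge\tau^{-11/2}/\sqrt2\ge\tau^{-6}\ge1/L.$$

A union bound over these $3r(r+1)$ edges costs at most $0.01$.

Thus, with prior probability at least $0.98$, the event $\mathcal E$ holds and the model satisfies Assumptions 1–3 with graph $\mathcal G_\pm$. Call such a draw valid.

**Step 5: A valid model is close to its ideal version.** Both $\mathbf B$ and $\mathbf B^\circ$ are strictly lower triangular. Given $\boldsymbol\xi$, the Kullback–Leibler divergence of the ideal law from the true law is therefore

$$\tfrac12\big(\|(\mathbf I-\mathbf B)(\mathbf I-\mathbf B^\circ)^{-1}\|_{\mathrm F}^2-n\big)=\tfrac12\|(\mathbf B^\circ-\mathbf B)(\mathbf I-\mathbf B^\circ)^{-1}\|_{\mathrm F}^2\le\tfrac12\tau^{6-12r}.$$

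By (8) and Pinsker's inequality, the two laws of $m$ samples are within $0.01$ in total variation.

**Step 6: The two ideal mixtures are close.** By (8), the probability that some cell receives more than $r$ samples is at most

$$K\binom m{r+1}K^{-r-1}\le m(m/K)^r\le0.01.$$

Condition on parameter values for which this does not happen. Under either ideal mixture, the data from different cells are independent. Lemma 1 applies to each of the at most $m$ occupied cells, with amplitudes given by $p_z$ at the sample points. So the two mixtures are within $0.01+m\tau^{-r}\le0.11$ in total variation.

The two error probabilities of any estimator under these mixtures consequently sum to at least $0.89$. If its error were below $1/3$ on every valid model, Steps 4 and 5 would bound this sum by $2(1/3+0.02+0.01)<0.89$. This is a contradiction. $\square$

### A.4 PROOF THAT THE EXPONENT CANNOT BE LOWERED (COROLLARY 1)

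Take $L=P^{\eta/3}$. Then $L^{s/28}\ge P$, so for large $N$ Theorem 1 applies to every $m\le P^{1-\eta}$. Given an estimator, fix a Gaussian model from that theorem on which it errs with probability at least $1/3$. We perturb this model twice, keeping its graph.

First, add small constants to the existing edges so that the Gaussian law at $\boldsymbol\xi=0$ is faithful. This is possible because the unfaithful parameters of a linear Gaussian DAG model form a Lebesgue null set (Spirtes et al., 2000, Theorem 3.2). Rescaling the variables gives the same statement for unit noise variances.

Second, replace each noise law by $\frac12\mathcal N(0,1-\vartheta)+\frac12\mathcal N(0,1+\vartheta)$ for a small $\vartheta>0$. This law is non-Gaussian, and it is sub-Gaussian with proxy at most $2$.

To check faithfulness, let $I,I',S$ be disjoint sets such that $S$ does not d-separate $I$ from $I'$. With $f$ denoting conditional densities, consider

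$$f(x_I,x_{I'},x_S\mid\boldsymbol\xi)f(x_S\mid\boldsymbol\xi)-f(x_I,x_S\mid\boldsymbol\xi)f(x_{I'},x_S\mid\boldsymbol\xi).$$

At $\boldsymbol\xi=0$ and $\vartheta=0$, this is nonzero for some $x$. It is continuous in $(x,\vartheta)$ and real analytic in $\boldsymbol\xi$. For small $\vartheta$ it is therefore nonzero at that $x$ for almost every $\boldsymbol\xi$, which rules out the conditional independence. There are finitely many triples, so faithfulness holds for almost every $\boldsymbol\xi$.

As both perturbations tend to zero, the law of the $m$ samples converges in total variation, by Scheffé's lemma. For small enough perturbations, the error stays above $1/4$, and we retain

$$\mathbb E\|\mathbf B\|<1,\qquad\|\mathbf I-\mathbf B\|\le2L,\qquad\kappa\ge1/(2L).$$

Hence $\mathrm{Cov}(\mathbf X\mid\boldsymbol\xi)\succeq(2L)^{-2}\mathbf I$, and orthonormality of the $\Psi_\alpha$ gives $\gamma\ge(2L)^{-2}$. Both $\kappa$ and $\gamma$ exceed $P^{-\eta}$ for large $N$.

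For the last claim of the corollary, choose $\eta$ with $2a\eta+b<1-\eta$ and let $N\to\infty$. $\square$

### A.5 PROOF OF THE UPPER BOUNDS (THEOREM 2)

The matrix $\Sigma(\boldsymbol\xi)=\mathrm{Cov}(\mathbf X\mid\boldsymbol\xi)$ has spectrum in $[L^{-2},L^2]$. Independence of the noises gives

$$\mathbb E(a^\top\boldsymbol\epsilon)^4\le L|a|^4\qquad\text{for every }a\in\mathbb R^n.\tag{10}$$

Call a pair $(i,S)$ *admissible* if $|S|\le s$ and $S$ contains neither $i$ nor a descendant of $i$. There are at most $n^{s+1}$ such pairs.

**Step 1: Reduction to tests.** Suppose the test accepts an admissible pair exactly when $\mathbf{PA}_i\subseteq S$. We show by induction that the set $R$ in Algorithm 1 is closed under taking parents and that every assigned parent set is correct.

If $R$ is closed under taking parents, every pair examined is admissible. Some node outside $R$ has all its parents in $R$, so some pair is accepted. An accepted pair with the smallest $|S|$ has $S=\mathbf{PA}_i$, because $(i,\mathbf{PA}_i)$ is accepted too. This completes the induction.

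It now suffices to bound the error of each admissible test by $\delta'=\delta/n^{s+1}$. Note that $\log(1/\delta')\le2L\log(n/\delta)$.

**Step 2: The gap.** Fix an admissible pair. Put $Z=X_i-\epsilon_i$ and

$$u(\boldsymbol\xi)=\min_{\beta\in\mathbb R^S}\mathbb E\big[(Z-\beta^\top\mathbf X_S)^2\mid\boldsymbol\xi\big].$$

The noise $\epsilon_i$ is independent of $(Z,\mathbf X_S,\boldsymbol\xi)$. If a parent $j$ lies outside $S$, then $Z-\beta^\top\mathbf X_S$ is a linear form in $\mathbf X$ with coefficient $b_{ij}$ on $X_j$. Hence $u\ge L^{-2}b_{ij}^2$, and

$$\mathbf{PA}_i\not\subseteq S\quad\Longrightarrow\quad\mathbb Eu\ge L^{-4}.\tag{11}$$

**Step 3: The signal at the origin.** Let $q=|S|$. Given $(\boldsymbol\xi,\boldsymbol\zeta)$, the vector $\mathbf X$ is Gaussian with mean $\mu=(\mathbf I-\mathbf B)^{-1}\boldsymbol\zeta$ and covariance $\varrho\Sigma$. Let $f$ be the conditional density of $\mathbf X_S$, and put

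$$h(x)=f(x)\,\mathbb E[Z^2\mid\mathbf X_S=x,\boldsymbol\xi,\boldsymbol\zeta].$$

This is a Gaussian density times a quadratic polynomial. When $q=0$ we take $f=1$.

If $\mathbf{PA}_i\subseteq S$, then $h(0)=0$. In general the conditional variance of $Z$ is $\varrho u$, so $h(0)\ge\varrho uf(0)$.

We have $\det\Sigma_{SS}\le L^{2q}$ and $\mathbb E[\mu_S^\top\Sigma_{SS}^{-1}\mu_S\mid\boldsymbol\xi]=(1-\varrho)q$. Jensen's inequality gives

$$\mathbb E[f(0)\mid\boldsymbol\xi]\ge(2\pi\varrho)^{-q/2}L^{-q}e^{-q/(2\varrho)}\ge L^{-2q},$$

where we used $e^{1/\varrho}=L$ and $2\pi\varrho\le L$. Combining this with (11) and $\varrho\ge1/L$,

$$\mathbf{PA}_i\not\subseteq S\quad\Longrightarrow\quad\mathbb Eh(0)\ge\Delta:=L^{-2s-5}.$$

**Step 4: The bias of (5).** Let $\hat h(\omega)=\mathbb E[Z^2e^{\mathrm i\omega^\top\mathbf X_S}\mid\boldsymbol\xi,\boldsymbol\zeta]$ be the Fourier transform of $h$. Independence of $\epsilon_i$ lets us replace $X_i^2-1$ by $Z^2$ in (5). If $q=0$, this gives $\Phi(i,S)=\mathbb Eh(0)$. Otherwise,

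$$\Phi(i,S)=(2\pi)^{-q}\,\mathbb E\int_{[-L^3,L^3]^q}\hat h(\omega)\,d\omega,\qquad h(0)=(2\pi)^{-q}\int_{\mathbb R^q}\hat h(\omega)\,d\omega.$$

Put $Y=\omega^\top\mathbf X_S$. In the next two displays, all moments are conditional on $(\boldsymbol\xi,\boldsymbol\zeta)$. The variance $v$ of $Y$ is at least $\varrho|\omega|^2/L^2$, and joint Gaussianity gives

$$\hat h(\omega)=e^{\mathrm i\mathbb EY-v/2}\Big[\big(\mathbb EZ+\mathrm i\,\mathrm{Cov}(Z,Y)\big)^2+\mathrm{Var}Z\Big].$$

By the Cauchy–Schwarz inequality,

$$|\hat h(\omega)|\le(1+v)e^{-v/2}\,\mathbb EZ^2\le2e^{-v/4}\,\mathbb EZ^2 .$$

Unconditionally, $\mathbb EZ^2\le L^2$. Splitting the exponential into two equal factors, we obtain

$$|\Phi(i,S)-\mathbb Eh(0)|\le\frac{2L^2}{(2\pi)^q}\int_{|\omega|\ge L^3}e^{-\varrho|\omega|^2/(4L^2)}\,d\omega\le2L^2\Big(\frac{L^2}{\varrho}\Big)^{q/2}e^{-\varrho L^4/8}.$$

For $L\ge10$ we have $L^3\ge40\log^2L$, so $e^{-\varrho L^4/8}\le L^{-5L}$. Since $q\le s\le L$, the bias is at most $2L^{2+3s/2-5L}\le\Delta/4$.

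**Step 5: Proof of (a).** By Steps 3 and 4, $\Phi(i,S)\le\Delta/4$ if $\mathbf{PA}_i\subseteq S$, and $\Phi(i,S)\ge3\Delta/4$ otherwise.

The product in (5) has modulus at most $L^{3s}$. Since $\mathbb EX_i^2\ge1$, (10) gives $\mathbb E(X_i^2-1)^2\le\mathbb EX_i^4\le L^5$. The variable in (5) therefore has variance at most $\sigma^2=L^{6s+5}$.

The median of means has error at most $\sigma\sqrt{32\log(1/\delta')/m}$ with probability at least $1-\delta'$, provided $m$ is a multiple of its $\lceil8\log(1/\delta')\rceil$ blocks (Lugosi & Mendelson, 2019, Theorem 2). Discarding at most half of the samples ensures this. The error is below $\Delta/4$ when $m\ge CL^{10s+15}\log(1/\delta')$, which proves (a). Neither the polynomial form of the weights nor the law of $\boldsymbol\xi$ was used.

**Step 6: Proof of (b).** Put $\Lambda=4L^{13}$ and $R_\beta=X_i-\beta(\boldsymbol\xi)^\top\mathbf X_S$. For every $\beta$ allowed in (6), $\mathbb E[R_\beta^2\mid\boldsymbol\xi]\le L^4$. So (10) gives $\mathbb ER_\beta^4\le L^9$, and

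$$0\le\mathbb ER_\beta^2-\mathbb E\min\{R_\beta^2,\Lambda\}\le\mathbb ER_\beta^4/\Lambda\le L^{-4}/4.$$

If $\mathbf{PA}_i\subseteq S$, the true weights are allowed, because the rows of $\mathbf I-\mathbf B$ have norm at most $L$. The population infimum of (6) is then at most $1$. Otherwise $\mathbb ER_\beta^2\ge1+\mathbb Eu$, so by (11) the infimum is at least $1+\frac34L^{-4}$.

Write $\min\{R_\beta^2,\Lambda\}=\int_0^\Lambda\mathbf 1\{R_\beta^2>y\}\,dy$. Each event in this integral is a disjoint union of two half-spaces in the feature vector $(X_i,(X_j\Psi_\alpha(\boldsymbol\xi))_{j\in S,\alpha})$. These half-spaces have VC dimension at most $sP+2$.

For a class of VC dimension $D$, all empirical probabilities are within $C\sqrt{(D+\log(1/\delta'))/m}$ of their expectations with probability at least $1-\delta'$ (Boucheron et al., 2005, Section 3). The empirical and population infima are therefore within $L^{-4}/4$ of each other when $m\ge CL^{34}(sP+\log(1/\delta'))$. Since $s\le L$, this proves (b). $\square$

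### A.6 PROOF FOR TWO-POINT NOISE (PROPOSITION 1)

Fix an even $r\ge7a+7$. Define $\lambda$ and $\tau$ as in Section A.3, with $L$ large enough that $\lambda\ge400dr$. For $N\ge\lambda^{2r+7}$, apply Lemma 2 with $H=\lambda^{2r}$, so that $K=\tau^{2r}$.

Let $b=\sum_zc_zp_z$, with independent uniform signs $c_z$. Let $X_1$ and $X_2$ be independent uniform signs, and let $\epsilon_3$ be standard Gaussian. Compare the two models

$$X_3=b(\boldsymbol\xi)X_j+\epsilon_3,\qquad j=1,2.$$

Both satisfy Assumptions 1 and 3, because $|b|\le2$ on the cube and $|b|\ge1/4$ on the cores.

Suppose $m\le\tau^r/3$. Keeping only the term $c_zp_z$ in each cell $z$ changes the law of the sample by at most $m\tau^{-8r}\le0.01$ in total variation. With probability at least $1-m^2/(2K)\ge17/18$, no two samples share a cell. On that event the two truncated mixtures coincide, since each $c_zX_j$ is a fresh uniform sign, independent of $(X_1,X_2)$.

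Every estimator thus errs with probability at least $(1-1/18-0.02)/2>1/4$ on one of the models. Hence $m^*>\tau^r/3\ge L^{r/7}/3\ge L^a$. $\square$

### A.7 ALGORITHM 1: SEQUENTIAL PARENT SEARCH

The procedure follows the top-down scheme of Chen et al. (2019).

**Input:** the samples, the bounds $s$ and $L$, and one of the tests of Section 2.3.

**Output:** a DAG.

1. Set $R=\emptyset$.
2. Test every pair $(i,S)$ with $i\notin R$, $S\subseteq R$ and $|S|\le s$. If none is accepted, return the empty graph.
3. Choose an accepted pair with the smallest $|S|$. Declare $S$ to be the parent set of $i$, and add $i$ to $R$.
4. If $R$ contains every node, return the graph. Otherwise go to step 2.
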